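# The Worst-Case Uniform Error of the Functional Nadaraya-Watson Quantile Estimator under Regular Small Ball Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate $h+\sqrt{\log T/(Th\phi(h))}$ has been stated for the uniform error of the Nadaraya-Watson (NW) conditional quantile estimator with locally stationary functional covariates. We determine what must replace $\log T$. We consider a Lipschitz location model, a covariate kernel that vanishes linearly at the edge of its support, and a regular small ball function $\phi=e^{-\psi}$ that decays faster than every power. For independent or finitely dependent covariates in Hilbert space, the exact worst-case factor is
$$\Lambda(h)=\inf_{0<\delta\le h}\{\psi(\delta)+\delta^2\psi'(h)^2\}.$$
For each $\phi$, one compactly supported law attains it along all bandwidth sequences with $h\to0$ and $Th\phi(h)\to\infty$. When $\psi(h)=h^{-p}$, uniform consistency for all such covariates holds exactly when $Th\phi(h)$ outgrows $(\log T)^{(2p+2)/(p+2)}$. Under the supremum norm the exponent becomes $p+1$. The upper bounds extend to $\beta$-mixing covariates with an additional blocking cost.

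**2020 Mathematics Subject Classifications:** 62G08, 62M10, 62R10

**Key Words and Phrases:** Conditional quantiles; Functional data; Lower bounds; Nadaraya-Watson estimation; Small ball probability

## 1. Introduction

A uniform error bound allows an estimated conditional quantile to be used at every covariate value at once. For kernel estimators with finite-dimensional covariates, uniformity costs a logarithmic factor [1].

With functional covariates, the cost is less well understood. Ferraty, Laksaci, Tadj and Vieu [2] bounded it by the entropy of the evaluation set at radius $\log T/T$, which can be a power of $T$. Covering arguments remain in use for dependent data [3]. Lower bounds are available for pointwise risk [4, 5], and [5] also shows that balancing bias against variance can be suboptimal in infinite dimension. These lower bounds do not identify the cost of uniformity.

For locally stationary functional time series (LSFTS), Kurisu [6] obtained a rate that is uniform in time at a fixed curve. His condition $\int_0^h\phi\gtrsim h\phi(h)$ excludes exponential small ball decay. Tinio [7, Theorem 3.1] stated, without that condition or an entropy assumption, that the NW quantile estimator has error
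$$\mathcal O_{\mathbb P}\Big(h+\sqrt{\frac{\log T}{Th\phi(h)}}\Big)\tag{1.1}$$
uniformly in time and over the whole compact support, whenever both terms tend to zero.

In this paper, we find the exact factor for each regular $\phi$ (Definition 2.2), for independent or finitely dependent covariates in Hilbert space. The outcome is a dichotomy. If $\Lambda=\mathcal O(\psi)$, then (1.1) is valid. Otherwise the estimator can be uniformly inconsistent under the assumptions of [7], even for independent data. The second case includes every $\phi(h)=\exp(-h^{-p})$. The proof in [7] covers the support by balls of radius $h$, and our examples exploit the oscillation of the estimator inside those balls.

The main step is a construction in $L^2[0,1]$ that forces this oscillation while keeping every ball probability within an absolute constant of a prescribed $\phi$. The matching upper bound borrows Gaussian randomization from PAC-Bayesian margin theory [8]. Our lower bounds concern the NW estimator at a given bandwidth. They are not minimax bounds, and Section 3.3 gives two ways to avoid the loss.

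Section 2 fixes the setting, Section 3 contains the results, and Section 4 treats examples. The lemmas are proved in Appendix A.

**Notation.** The positive constants $c,C$ may change between lines and do not depend on $T$ or $h$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. Further, $a\wedge b=\min(a,b)$, $z_\pm=\max(\pm z,0)$, and $\Phi$ is the standard normal distribution function. Balls $B(x,r)$ are closed. The least number of balls of radius $\delta$ centered in $S$ that cover $S$ is $\mathcal N(S,\delta)$. Throughout, $h=h(T)\to0$.

## 2. Preliminaries

### 2.1. Local stationarity

Let $\mathscr H$ be a separable Banach space with distance $d$. Following [7], the model is
$$Y_{t,T}=m^\star(t/T,X_{t,T})+\varepsilon_t,\qquad t=1,\dots,T,$$
where the errors are i.i.d. and independent of the covariates. We usually omit the index $T$.

**Definition 2.1** ([6]). *The covariates are locally stationary with exponent $\rho$ if, for each $u\in[0,1]$, some stationary process $X_t(u)$ satisfies*
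$$d(X_{t,T},X_t(u))\le(|t/T-u|+1/T)\,U_{t,T}(u),\qquad \sup_{t,T,u}\mathbb E\,U_{t,T}(u)^\rho<\infty .$$

### 2.2. Small ball probability

**Definition 2.2.** *Let $\phi=e^{-\psi}$ be continuous and nondecreasing, with $0<\phi<1$ on $(0,r_0)$ and $\phi=1$ on $[r_0,\infty)$. We call $\phi$ regular if $s\mapsto\psi(\sqrt s)$ is convex, $\psi$ is continuously differentiable near zero, and $D(r)=r|\psi'(r)|$ satisfies $D(r)\to\infty$ and $D(r/2)\lesssim D(r)$ as $r\to0$.*

The function $D$ acts as a dimension at scale $r$. By convexity, $D(r)/r^2$ is nonincreasing. Combining this with the doubling condition and integrating $D(r)/r$, we obtain, for small $r'\asymp r$,
$$D(r')\asymp D(r),\quad \psi(r')\asymp\psi(r),\quad D(r)\lesssim\psi(r),\quad \log(1/r)=o(\psi(r)).\tag{2.1}$$

Put $D=D(h)$, $\Delta=2h^2/D$ and $N=Th\phi(h)$. The tangent of $\psi(\sqrt{\cdot})$ at $h^2$ has slope $-1/\Delta$. Together with (2.1), this gives
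$$\phi(\sqrt{h^2+s\Delta})\le e^s\phi(h)\ \ (s>-D/2),\qquad \phi(\sqrt{h^2-s\Delta})\ge e^{-Cs}\phi(h)\ \ (0\le s\le D/4).\tag{2.2}$$
If $N\ge1$, then $\psi(h)\le\log T$, $D\lesssim\log T$ and $h=T^{-o(1)}$.

Our results involve
$$\Lambda(h)=\inf_{0<\delta\le h}\{\psi(\delta)+\delta^2D^2/h^2\},\qquad \Lambda_\infty(h)=\psi(h/D).$$
Note that $\psi(h)\le\Lambda(h)\le\psi(h)+D^2$.

### 2.3. Mixing condition

Let $\beta(k)$ be the supremum over $t,T$ of the absolute regularity coefficient between $(X_{s,T})_{s\le t}$ and $(X_{s,T})_{s\ge t+k}$. A *block length* is a sequence of positive integers $M=M_T$ with $T\beta(M)/M\to0$.

We call the covariates *finitely dependent* if $\beta(k)=0$ for some $k$. This includes independent covariates and allows a constant $M$. Geometric mixing allows $M\asymp\log T$.

## 3. Uniform error of the Nadaraya-Watson estimator

Fix $\alpha\in(0,1)$ and let $H(y)=\int_{-\infty}^yK_3$. Set
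$$\kappa(r)=DK_2(r/h),\qquad K_{1,a}=K_1\Big(\frac{t-a}{Th}\Big),\qquad w_a(t,x)=K_{1,a}\,\kappa(d(x,X_a)).$$
The estimator of [7] is
$$\hat F_t(y|x)=\frac{\sum_aw_a(t,x)H((y-Y_a)/h)}{\sum_aw_a(t,x)},\qquad \hat q_\alpha(t,x)=\inf\{y:\hat F_t(y|x)\ge\alpha\}.$$
The normalizing factor $D$ cancels. The target is $q_\alpha(t,x)=m^\star(t/T,x)+e_\alpha$, where $e_\alpha$ is the $\alpha$-quantile of the errors.

### 3.1. Assumptions

**Assumption 3.1** (Covariates). *The covariates are locally stationary with $\rho>1$, the set $S$ is compact, and $\phi$ is regular. For some $c_d,C_d>0$ and all $x\in S$, $u\in[0,1]$ and $r>0$,*
$$c_d\phi(r)\le\mathbb P(X_t(u)\in B(x,r))\le C_d\phi(r).$$

**Assumption 3.2** (Kernels). *For $i=1,3$, the kernel $K_i$ is a symmetric Lipschitz probability density supported in $[-C_i,C_i]$. The kernel $K_2$ vanishes on $[1,\infty)$, and its derivative on $[0,1]$ lies between two negative constants.*

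**Assumption 3.3** (Response). *The function $m^\star$ is Lipschitz. The error distribution function $G$ has a density bounded away from zero near $e_\alpha$.*

The kernel conditions are those of [7]. The set $S$ need not be the support in the upper bounds. Packing $S$ with disjoint balls gives
$$\log\mathcal N(S,2\delta)\le\psi(\delta)+\log(1/c_d).\tag{3.1}$$

With $I_h=[C_1h,1-C_1h]$, the error to be studied is
$$R_T=\sup_{x\in S}\ \sup_{t/T\in I_h}|\hat q_\alpha(t,x)-q_\alpha(t,x)|.$$
Pairs $(t,x)$ with a zero denominator are left out, so empty neighborhoods play no part in the lower bounds. In the upper bounds there are no such pairs with probability tending to one.

### 3.2. Uniform convergence and its limits

**Theorem 3.1.** *Let $\mathscr H$ be a Hilbert space, let Assumptions 3.1–3.3 hold, and let $M$ be a block length. Put*
$$\Gamma=\log T+\inf_{0<\delta\le2h}\{\log\mathcal N(S,\delta)+\delta^2D^2/h^2\}.$$
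*Then $\Gamma\lesssim\log T+\Lambda(h)$, and $M\Gamma/N\to0$ implies*
$$R_T=\mathcal O_{\mathbb P}\big(h+\sqrt{\Gamma/N}+M\Gamma/N\big).\tag{3.2}$$
*In particular, for finitely dependent covariates, $\Lambda(h)/N\to0$ implies*
$$R_T=\mathcal O_{\mathbb P}\big(h+\sqrt{\Lambda(h)/N}\big).$$

The proof rests on two lemmas, which assume the hypotheses of (3.2). Both also have a *finite version*, valid in any separable Banach space. In that version $S$ is replaced by a finite set $S_0\subset S$, which may depend on $T$, and $\Gamma$ is replaced by $\log T+\log|S_0|$. The constants do not depend on $S_0$. Write $W_t=\{a:|a-t|\le C_1Th\}$.

**Lemma 3.1.** *With probability tending to one, for all $x\in S$ and $t/T\in I_h$,*
$$\sum_aw_a(t,x)\ge cN,\qquad \#\{a\in W_t:d(x,X_a)\le h+h/D\}\le CN.$$

**Lemma 3.2.** *There is a constant $C$ such that, for any deterministic $e=e_T$, with probability tending to one,*
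$$\sup_{x\in S,\ t/T\in I_h}\Big|\sum_aw_a(t,x)\{1_{\varepsilon_a\le e}-G(e)\}\Big|\le C(\sqrt{N\Gamma}+M\Gamma).$$

*Proof of Theorem 3.1.* The bound on $\Gamma$ follows from (3.1). Let $\lambda=A(\sqrt{\Gamma/N}+M\Gamma/N)$. Since $m^\star$ is Lipschitz and $K_3$ has compact support, there is a constant $B$ such that, whenever $w_a(t,x)>0$,
$$H\Big(\frac{q_\alpha+\lambda+Bh-Y_a}h\Big)\ge1_{\varepsilon_a\le e_\alpha+\lambda},\qquad H\Big(\frac{q_\alpha-\lambda-Bh-Y_a}h\Big)\le1_{\varepsilon_a\le e_\alpha-\lambda}.$$
We also have $|G(e_\alpha\pm\lambda)-\alpha|\ge c\lambda$. For a large constant $A$, the lemmas therefore give
$$\hat F_t(q_\alpha-\lambda-Bh|x)<\alpha<\hat F_t(q_\alpha+\lambda+Bh|x)$$
for all $(t,x)$, with probability tending to one. This proves (3.2).

For the last claim, either $\log T\le2\psi(h)\le2\Lambda(h)$, or $N\ge T^{1/2-o(1)}$ and hence $\sqrt{\log T/N}=o(h)$. ∎

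The next theorem is our main result.

**Theorem 3.2.** *For every regular $\phi$ there is a law $\mu$ on $L^2[0,1]$, with compact support $S$, such that*
$$\tfrac12\phi(r)\le\mu(B(x,r))\le16\,\phi(r)\qquad(x\in S,\ r>0)\tag{3.3}$$
*and the following holds. Take i.i.d. covariates with law $\mu$, standard normal errors, and $m^\star(u,x)=|u-1/2|$. For any $\alpha\in(0,1)$ and any kernels satisfying Assumption 3.2, there is $c>0$ such that, whenever $h\to0$ and $N\to\infty$,*
$$\mathbb P\Big(R_T\ge c\Big\{h+\sqrt{1\wedge\frac{\Lambda(h)}N}\Big\}\Big)\to1 .$$

This model meets the distributional assumptions of [7], with $S$ as the covariate space and $f_1\equiv1$ in the notation used there. Without Hilbert geometry, the threshold changes as follows.

**Theorem 3.3.** *(a) In any separable Banach space, Assumptions 3.1–3.3 and $M(\log T+\Lambda_\infty(h))/N\to0$, for a block length $M$, imply $R_T=o_{\mathbb P}(1)$.*

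*(b) Theorem 3.2 holds with $C[0,1]$ and $\Lambda_\infty$ in place of $L^2[0,1]$ and $\Lambda$.*

*Proof of Theorem 3.3(a).* Fix a small $\eta>0$ and let $S_0$ be a minimal $(\eta h/D)$-net of $S$. By (2.1) and (3.1), $\log|S_0|\le C_\eta\Lambda_\infty(h)$, so the finite versions of the lemmas apply.

If $o\in S_0$ and $d(x,o)\le\eta h/D$, the count in Lemma 3.1 gives $\sum_a|w_a(t,x)-w_a(t,o)|\le C\eta N$, with $C$ independent of $\eta$. Thus, throughout $S$, the denominators are at least $cN/2$ and the sums in Lemma 3.2 are at most $C\eta N+o(N)$. The proof of Theorem 3.1 then gives $R_T\le C\eta$ with probability tending to one. ∎

*Proof of Theorems 3.2 and 3.3(b).* Let $\mu$ be the fair coin measure on $\Omega=\{0,1\}^{\mathbb N}$. For a finite word $v$, write $|v|$ for its length, $[v]$ for the set of sequences beginning with $v$, and $1_v$ for the indicator of that set. Let $j(x,x')$ be the length of the common prefix of $x$ and $x'$.

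Define $r_j$ by $\phi(r_j)=2^{-j}$ for $j\ge1$, and put $r_\infty=0$. Given $h$, let $n$ satisfy $r_n\le h<r_{n-1}$. Then $2^{-n}\asymp\phi(h)$ and $n\asymp\psi(h)$.

We will modify the ultrametric $r_{j(x,x')}$ so that an evaluation point can adjust the weights of many groups of observations separately. Given a pseudometric $d$ on $\Omega$, an *$m$-switch at $h$* consists of points $y_b$, $b\in\{0,1\}^m$, and disjoint sets $E_1,\dots,E_m$. The functions $\kappa_b=\kappa(d(y_b,\cdot))$ must satisfy two conditions.

- **(S1)** We have $\int\max_b(\kappa_b+\kappa_b^2)\,d\mu\le C2^{-n}$ and $\mu(\min_b\kappa_b\ge c)\ge c2^{-n}$.
- **(S2)** On $E_i$ we have $\kappa_b=\kappa_0+b_i\zeta$, where the function $\zeta$ does not depend on $b$, $0\le\zeta\le C$, and $\mu(E_i\cap\{\zeta\ge c\})\ge c2^{-n}/m$.

**Lemma 3.3.** *There is a pseudometric $d$ on $\Omega$, induced by a continuous map into $L^2[0,1]$, with the following properties.*

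1. *The bounds (3.3) hold for all $x\in\Omega$.*
2. *If $x\in[0]$, then $d(x,x')=r_{j(x,x')}$ for all $x'$.*
3. *For some constants $c_*,C_*$ and all small $h$ with $\Lambda(h)\ge C_*\psi(h)$, there is an $m$-switch at $h$ for every power of two $m\in[2,c_*\Lambda(h)]$.*

**Lemma 3.4.** *Lemma 3.3 also holds with $C[0,1]$ and $\Lambda_\infty$.*

**Lemma 3.5.** *Consider the model of Theorem 3.2 on either of these spaces, with $N\to\infty$. With probability tending to one, $R_T\ge c\{h+\sqrt{1\wedge(\psi(h)/N)}\}$. If there are $m$-switches at $h$ with $m\to\infty$ and $m\le N$, then $R_T\ge c\{h+\sqrt{m/N}\}$ with probability tending to one.*

Take the image of $\mu$ under the map of Lemma 3.3. By (3.3), its support is the compact image of $\Omega$. If $\Lambda(h)<C_*\psi(h)$, use the first bound of Lemma 3.5. Otherwise use the second, with $m$ the largest power of two not exceeding $N\wedge c_*\Lambda(h)$. Lemma 3.4 gives Theorem 3.3(b) in the same way. ∎

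### 3.3. Consequences for bandwidth selection

**Corollary 3.1.** *Let $\phi$ be regular, and consider finitely dependent covariates in Hilbert space under Assumptions 3.1–3.3. If $\Lambda(r)=\mathcal O(\psi(r))$ as $r\to0$, then (1.1) holds whenever $N/\log T\to\infty$. Otherwise there are bandwidths with $h\to0$ and $N/\log T\to\infty$ for which $R_T$ does not tend to zero in probability in the model of Theorem 3.2.*

*Proof.* The first claim follows from Theorem 3.1 and $\psi(h)\le\log T$.

For the second, choose $h_k\to0$ with $\Lambda(h_k)/\psi(h_k)\to\infty$, such that $T_k=\lceil\Lambda(h_k)/(h_k\phi(h_k))\rceil$ is strictly increasing. By (2.1) and $\Lambda\lesssim\psi^2$, we have $\log T_k\asymp\psi(h_k)$. Use $h_k$ at $T_k$, so that $N\asymp\Lambda(h_k)$, and arrange $N=\log^2T$ at the other sample sizes. Now apply Theorem 3.2. ∎

**Remark 3.1.** For finitely dependent covariates with $N/\log T\to\infty$, either of two modifications restores the bound (1.1).

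- In Hilbert space, run the estimator with bandwidth $2h$. This multiplies $N$ by at least $e^{cD}$, while $\Lambda(2h)\lesssim\log T+D^2$. Theorem 3.1 then gives the bound (1.1) evaluated at $h$.
- In any separable Banach space, evaluate the estimator at the nearest point of a minimal $h$-net of $S$. The net has log-cardinality $\mathcal O(\log T)$, so the finite versions of Lemmas 3.1 and 3.2 apply. The extra bias is $\mathcal O(h)$.

## 4. Examples

In this section the covariates are i.i.d. and $N\to\infty$. The formulas for $\psi$ are imposed only near zero.

**Exponential decay.** Let $\psi(r)=r^{-p}$ with $p>0$. Then
$$\Lambda(h)\asymp\psi(h)^{(2p+2)/(p+2)},\qquad\Lambda_\infty(h)\asymp\psi(h)^{p+1}.$$
Either $\frac12\log T\le\psi(h)\le\log T$ or $N\ge T^{1/2-o(1)}$. Theorems 3.1–3.3 therefore give the following necessary and sufficient conditions for uniform consistency under all laws with this $\phi$.

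| Space | Condition |
|---|---|
| $L^2[0,1]$ | $N/(\log T)^{(2p+2)/(p+2)}\to\infty$ |
| $C[0,1]$ | $N/(\log T)^{p+1}\to\infty$ |

Since always $\Lambda(h)\lesssim\log^2T$, the exponent $2$ is the smallest that works for all regular $\phi$ in Hilbert space. No exponent works for all regular $\phi$ in $C[0,1]$.

The loss occurs at the bandwidth that balances the two terms of (1.1). There $h\asymp(\log T)^{-1/p}$ and $N\asymp(\log T)^{1+2/p}$. For $p<1+\sqrt5$, the exact worst-case error in $L^2[0,1]$ is
$$(\log T)^{-1/p+p/(2p+4)} .$$
For $p=2$ this is $(\log T)^{-1/4}$, whereas (1.1) gives $(\log T)^{-1/2}$. At this bandwidth, uniform consistency can fail in $L^2[0,1]$ exactly when $p\ge1+\sqrt5$, and in $C[0,1]$ exactly when $p\ge\sqrt2$.

**The boundary of validity.** Let $\psi(h)=\exp(L^\vartheta)$, where $L=\log(1/h)$ and $0<\vartheta<1$. Then $D=\vartheta L^{\vartheta-1}\psi(h)$.

If $\vartheta\le1/2$, take $\delta=h/D$. Since $(L+L^\vartheta)^\vartheta\le L^\vartheta+1$, we get $\Lambda\lesssim\psi$.

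If $\vartheta>1/2$, split at $\delta_0=h\psi(h)^{-1/4}$. Both $\delta_0^2D^2/h^2$ and $\psi(\delta_0)$ are of larger order than $\psi(h)$, so $\Lambda/\psi\to\infty$. On this scale, (1.1) is therefore valid in Hilbert space exactly for $\vartheta\le1/2$.

**Smooth evaluation curves.** Let $X_t$ be Brownian motion in $L^2[0,1]$ and let $S$ be its Cameron–Martin unit ball. Assumption 3.1 holds with $\phi(r)\asymp re^{-1/(8r^2)}$, and $\log\mathcal N(S,\delta)\asymp1/\delta$; see [9]. Taking $\delta=h^2$ gives $\Gamma\asymp\log T$, so (1.1) holds on this set when $N/\log T\to\infty$. The entropy term used in [2] is of order $T/\log T$ here.

## 5. Conclusion

For regular small ball functions and finitely dependent covariates, the worst-case price of uniformity for the NW quantile estimator in Hilbert space is $\Lambda(h)$. Over separable Banach spaces, the exact consistency threshold is $\Lambda_\infty(h)$. Both can exceed $\log T$, so the bound of [7] needs an additional hypothesis or a modified estimator. We do not claim that the blocking term in (3.2) is sharp.

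## A. Proofs of the main results

Put $z(r)=(r^2-h^2)/\Delta$ and $z_a=z(d(x,X_a))$. Assumption 3.2 gives $\kappa(r)\asymp z(r)_-$.

### A.1. Proof of Lemma 3.1

**Step 1: randomizing the evaluation point.** Choose $\delta\le2h$ attaining the infimum in $\Gamma$ up to an additive $1$. Let $S_0$ be a minimal $\delta$-net, and assign to each $x\in S$ a point $o=o(x)\in S_0$ within distance $\delta$. For $x'\in B(o,4h)$, define vectors in $\mathscr H\oplus\mathbb R^2$ by
$$\mathbf v(x')=\Big(\frac{x'-o}{5h},\frac15,*\Big),\qquad \mathbf w(x)=\frac1\Delta\big(-10h(x-o),\,5\|x-o\|^2,\,0\big),$$
where $*\ge0$ makes $\|\mathbf v(x')\|=1$. Then
$$z(d(x,x'))=z(d(o,x'))+\langle\mathbf w(x),\mathbf v(x')\rangle,\qquad\|\mathbf w(x)\|\le10\,\delta D/h.$$
For the finite version, take $\delta=0$, $o(x)=x$, $\mathbf w=0$ and a fixed unit vector $\mathbf v\in\ell^2$.

Work in an orthonormal basis. For $\theta=(o,\gamma)\in S_0\times\mathbb R^{\mathbb N}$, let
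$$Z_\theta(x')=z(d(o,x'))+\sum_j\gamma_j\mathbf v_j(x')$$
on $B(o,4h)$, and let $Z_\theta=+\infty$ elsewhere. A divergent series is read as zero.

Under the law $\pi$, let $o$ be uniform and let the $\gamma_j$ be independent standard normal variables. Under $Q_x$, fix $o=o(x)$ and shift $\gamma$ by $\mathbf w(x)$. Then $Z_\theta(x')$ has law $N(z(d(x,x')),1)$ under $Q_x$ for each $x'\in B(o(x),4h)$, and
$$\mathrm{KL}(Q_x\|\pi)=\log|S_0|+\tfrac12\|\mathbf w(x)\|^2\le C\Gamma.$$

Suppose that a random function $U_\theta$ satisfies $\mathbb Ee^{U_\theta}\le1$ for $\pi$-almost every $\theta$. We use the entropy inequality $\int U\,dQ\le\mathrm{KL}(Q\|\pi)+\log\int e^U d\pi$ [13]. With Markov's inequality, it shows that, with probability at least $1-T^{-2}$,
$$\int U_\theta\,dQ_x\le C\Gamma\quad\text{for all }x\in S.\tag{A.1}$$
We apply this $\mathcal O(T\log T)$ times in total, so all applications hold together with probability tending to one.

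**Step 2: local stationarity.** Let $\mathcal E_a=\{d(X_a,X_a(a/T))\le h/D\}$. Since $\rho>1$,
$$\mathbb P(\mathcal E_a^c)\lesssim(D/(Th))^\rho=o(1/T).$$
Put $\mathcal G_a=\{x':\mathbb P(\mathcal E_a|X_a=x')\ge1/2\}$. Then $\mathbb P(X_a\notin\mathcal G_a)\le2\mathbb P(\mathcal E_a^c)$, so $X_a\in\mathcal G_a$ for all $a$ with probability tending to one. Moreover,
$$\mathbb P(X_a\in\mathcal G_a\cap B(x,r))\le2\mathbb P(X_a\in B(x,r),\mathcal E_a)\le2C_d\phi(r+h/D).$$

Changing a radius $r\le6h$ by $h/D$ changes its square by at most $7\Delta$. Hence (2.2) gives
$$\mathbb P(X_a\in\mathcal G_a\cap B(x,6h),\,z_a\le s)\le Ce^s\phi(h)\qquad(s\in\mathbb R).\tag{A.2}$$
For each fixed $s\ge0$, it also gives
$$\mathbb P(X_a\in\mathcal G_a,\,z_a\le-s)\ge ce^{-Cs}\phi(h)-o(1/T).\tag{A.3}$$

**Step 3: blocking.** Divide the sample into consecutive blocks of length $M$. By Berbee's coupling [10], the odd blocks coincide with independent blocks having the same marginal laws, outside an event of probability at most $T\beta(M)/M$. The same holds for the even blocks.

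For nonnegative functions $F_a$, convexity and $\log y\le y-1$ give, on each block,
$$\log\mathbb E\exp\Big(\pm\frac1M\sum_aF_a(X_a)\Big)\le\frac1M\sum_a\mathbb E(e^{\pm F_a(X_a)}-1).$$
Apply (A.1) to each parity and add. For nonnegative $F_{a,\theta}$, this yields
$$\pm\sum_a\int F_{a,\theta}(X_a)\,dQ_x\le\sum_a\int\mathbb E(e^{\pm F_{a,\theta}(X_a)}-1)\,dQ_x+CM\Gamma.\tag{A.4}$$

**Step 4: upper counts.** Use the plus sign with $F_{a,\theta}=\frac12(Z_\theta+s)_-1_{\mathcal G_a}$ for $a\in W_t$. Averaging (A.2) over the normal perturbation gives
$$(\mathbb P\otimes Q_x)(X_a\in\mathcal G_a,\,Z_\theta(X_a)\le s')\le Ce^{s'}\phi(h).$$
Each integral on the right of (A.4) is therefore at most $C\phi(h)\int_0^\infty e^{y/2}e^{-s-y}dy$. Consequently,
$$\sum_{a\in W_t}\int(Z_\theta(X_a)+s)_-\,dQ_x\le C(Ne^{-s}+M\Gamma)\tag{A.5}$$
for all $t,x$ and all integers $-1\le s\le\log T$.

Let $\mathcal A=\{a\in W_t:X_a\in B(o(x),4h)\}$. Since $1_{Z\le0}\le(Z-1)_-$, the case $s=-1$ gives $\sum_{\mathcal A}\Phi(-z_a)\le CN$. Every index counted in the lemma belongs to $\mathcal A$ and has $z_a\le2$. This proves the second assertion.

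**Step 5: lower counts.** The set $W_t'=\{a:K_{1,a}\ge c\}$ has at least $cTh$ elements. Use the minus sign in (A.4) with $F_{a,\theta}=1_{Z_\theta\le-s}1_{\mathcal G_a}$ on $W'_t$, for a fixed $s>0$. By (A.3),
$$\sum_{a\in\mathcal A\cap W'_t}\Phi(-z_a-s)\ge ce^{-Cs}N-o(N).$$
For $z\ge-1$, shifting the normal density gives $\Phi(-z-s)\le e^{s-s^2/2}\Phi(-z)$. The terms with $z_a>-1$ therefore contribute at most $Ce^{s-s^2/2}N$.

Fix $s$ large. Then at least $cN$ indices in $W_t'$ have $z_a\le-1$, and each of them has $w_a\ge c$. ∎

### A.2. Proof of Lemma 3.2

**Step 1: a bound for distances.** Let $\varsigma_a$ be independent uniform signs. The contraction inequality [11, Theorem 4.12] states that, for a bounded set of vectors $s$ and $1$-Lipschitz functions $\varphi_a$ vanishing at zero,
$$\mathbb E\sup_s\Big|\sum_a\varsigma_a\varphi_a(s_a)\Big|\le2\,\mathbb E\sup_s\Big|\sum_a\varsigma_as_a\Big|.$$
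We claim that, for any $x_1,\dots,x_k$ in Hilbert space,
$$\mathbb E\sup_{x\in B(o,\delta)}\Big|\sum_{a\le k}\varsigma_a(\|x-x_a\|-\|o-x_a\|)\Big|\le C\delta\sqrt k.\tag{A.6}$$

Translate so that $o=0$. If $\|x_a\|>2\delta$, then $\|x-x_a\|-\|x_a\|$ is a $1$-Lipschitz function of $(\|x\|^2-2\langle x,x_a\rangle)/\|x_a\|$ and vanishes at zero. By contraction and Cauchy–Schwarz, these terms contribute at most $C\delta\sqrt k$.

For the other terms, Schoenberg's theorem [12] provides a map $J$ into a Hilbert space with $J(0)=0$ and $\|J(x)-J(x')\|^2=\|x-x'\|$. Thus
$$\|x-x_a\|-\|x_a\|=\|x\|-2\langle J(x),J(x_a)\rangle,$$
where both vectors have squared norm at most $2\delta$. These terms also contribute at most $C\delta\sqrt k$, which proves (A.6). The finite version has $\delta=0$ and does not need this bound.

**Step 2: slicing the kernel.** Condition on covariates satisfying (A.5), and put $\xi_a=K_{1,a}\{1_{\varepsilon_a\le e}-G(e)\}$. Choose a constant $B$ with $\kappa\le Bz_-$, and let $L=\lfloor\log(N/(M\Gamma))\rfloor$. Write
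$$\kappa=\sum_{l=0}^{L-1}\chi_l+(\kappa-BL)_+,\qquad\chi_l=(\kappa-Bl)_+\wedge B.$$
The remainder is at most $B(z+L)_-$. By Jensen's inequality and (A.5), it contributes at most $CM\Gamma$.

**Step 3: one slice.** Where $\chi_l\ne0$, we have $r<h$ and $z(r)<-l$. Hence
$$\tilde\chi_l(r)=\chi_l(r)/\Phi(-z(r)-l)$$
is bounded by $2B$ and is $(CD/h)$-Lipschitz. For $\theta=(o,\gamma)$, define
$$A_\theta=\{a\in W_t:Z_\theta(X_a)\le-l\},\qquad V_\theta=\sup_{x'\in B(o,\delta)}\Big|\sum_{a\in A_\theta}\xi_a\tilde\chi_l(d(x',X_a))\Big|.$$
If $a\in W_t$ and $d(x,X_a)\le h$, then $Q_x(a\in A_\theta)=\Phi(-z_a-l)$. Therefore
$$\Big|\sum_a\xi_a\chi_l(d(x,X_a))\Big|=\Big|\int\sum_{a\in A_\theta}\xi_a\tilde\chi_l(d(x,X_a))\,dQ_x\Big|\le\int V_\theta\,dQ_x .$$

Symmetrization, contraction and (A.6) give
$$\mathbb EV_\theta\le C(1+\delta D/h)\sqrt{|A_\theta|}\le C\sqrt{\Gamma|A_\theta|}.$$
By the bounded differences inequality [13], $U_\theta=\lambda(V_\theta-\mathbb EV_\theta)-C\lambda^2|A_\theta|$ satisfies $\mathbb Ee^{U_\theta}\le1$.

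From (A.5) with $s=l-1$, we have $\int|A_\theta|\,dQ_x\le N_l:=CNe^{-l}$. Apply (A.1) with $\lambda=\sqrt{\Gamma/N_l}$ to get $\int V_\theta\,dQ_x\le C\sqrt{\Gamma N_l}$ for all $x$. The sum of these bounds over $l$ is at most $C\sqrt{\Gamma N}$. ∎

### A.3. Proof of Lemma 3.3

Put $s_j=r_j^2$ and $\sigma_j=s_{j-1}-s_j$. Convexity makes $\sigma_j$ nonincreasing. Since $\log2=\int_{r_j}^{r_{j-1}}D(r)\,dr/r$, we have
$$s_{j-1}/s_j\to1,\qquad\sigma_j\asymp s_j/D(r_j).\tag{A.7}$$
In particular, for $r_n\le h<r_{n-1}$,
$$\kappa(r_j)\le C(j-n+1)_+,\qquad\kappa(r_{n+1})-\kappa(r_n)\asymp1.\tag{A.8}$$

**Step 1: parameters.** Fix $c_0\in(0,1)$. For large $n$, let $n_0$ be the last index with $s_{n_0}\ge(1+c_0)s_n$, and let $n_1$ be the first with $s_{n_1}\le s_n/2$. By (2.1) and (A.7), $n_0\asymp n\asymp n_1$ and $n_1-n\asymp D(r_n)$. Set
$$\tau_0=s_{n_0}-s_n,\qquad\tau_1=s_{n_0}-s_{n_1},\qquad\eta=\sigma_{n+1}/\tau_0,\qquad\nu=\eta^2\tau_1.$$
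The ratio $\sigma_{n_0+1}/\sigma_{n_1}$ is bounded independently of $c_0$. We can therefore choose $c_0$ so small that, for all large $n$,
$$2\tau_0\sigma_{n_0+1}\le\tau_1\sigma_{n_1}.\tag{A.9}$$
Then $2\tau_0\le\tau_1$, $\eta\le1$ and $\nu\asymp s_n/D(r_n)^2$.

Call $(n,m)$ *admissible* if $m=2^\ell\ge2$, $n+\ell+1\le n_1$ and $\sigma_{n_1+2m}\ge\nu$. There are $\mathcal O(n)$ admissible pairs for each $n$. After discarding finitely many $n$, the sum of $2^{-n_0}$ over all admissible pairs is at most $1/2$. By Kraft's inequality, we may assign to these pairs disjoint cylinders $[\omega]\subset[1]$ with $|\omega|=n_0$.

**Step 2: the modification in one cylinder.** Put $\omega'=\omega0^{n_1-n_0}$ and $x^*=\omega0^\infty$. Identify the labels $i\in\{1,\dots,m\}$ with the words of length $\ell$. For $x\in[\omega1i]$, let $k(x)$ be the number of zeros immediately following $\omega1i$, capped at $n-n_0$.

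Let $\mathcal V_i$ be the set of words $\omega'\,0b_1\,0b_2\cdots0b_{i-1}\,01$, with arbitrary bits $b_1,\dots,b_{i-1}$. Define
$$f=\frac1{\tau_1}\sum_{j=1}^{n_1-n_0}\sigma_{n_0+j}1_{\omega0^j},\qquad f_i=\sum_{v\in\mathcal V_i}1_v,\qquad g_i=\sum_{j=1}^{n-n_0}\sigma_{n_0+j}1_{\omega1i0^j},\qquad g=\sum_ig_i.$$
Thus $0\le f_i\le f\le1$, and $f=1$ on $[\omega']$. On $[\omega1]$ we have $g=s_{n_0}-s_{n_0+k}\le\tau_0$.

Write $f^{\otimes2}(x,x')=f(x)f(x')$ and $(f\odot g)(x,x')=f(x)g(x')+g(x)f(x')$. Define
$$P_\omega=f\odot g+\eta\sum_if_i\odot g_i+\frac1{\tau_1}\Big(g^{\otimes2}-\sum_ig_i^{\otimes2}\Big)+\nu\sum_i\Big(f_i^{\otimes2}-\sum_{v\in\mathcal V_i}1_v^{\otimes2}\Big).$$
This function is nonnegative. It vanishes on the diagonal and outside $[\omega]^2$. We set
$$d^2(x,x')=s_{j(x,x')}-\sum_\omega P_\omega(x,x').$$
Property 2 is immediate.

**Step 3: Hilbert embedding.** We have $d^2=s_0-\mathcal K$, where
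$$\mathcal K=\sum_{|v|\ge1}\sigma_{|v|}1_v^{\otimes2}+\sum_\omega P_\omega$$
equals $s_0$ on the diagonal. We show that $\mathcal K$ is positive semidefinite. Completing squares gives
$$P_\omega=\tau_1\Big(f+\frac g{\tau_1}\Big)^{\otimes2}+\tau_1\sum_i\Big(\eta f_i+\frac{g_i}{\tau_1}\Big)^{\otimes2}-\Big\{\tau_1f^{\otimes2}+\frac2{\tau_1}\sum_ig_i^{\otimes2}+\nu\sum_i\sum_{v\in\mathcal V_i}1_v^{\otimes2}\Big\}.$$

For $F=\sum_{v\in\mathcal V}c_v1_v$, Cauchy–Schwarz gives the following inequality of quadratic forms:
$$F^{\otimes2}\preceq\Big(\sum_{\mathcal V}c_v^2/\sigma_{|v|}\Big)\sum_{\mathcal V}\sigma_{|v|}1_v^{\otimes2}.$$
The scalar factor equals $1/\tau_1$ for $f$. For $g_i$ it is at most $\tau_0\sigma_{n_0+1}/\sigma_{n_1}\le\tau_1/2$, because its words have length at most $n+\ell+1\le n_1$. Also, $\nu\le\sigma_{|v|}$ for $v\in\mathcal V_i$.

These sets of words are disjoint, within one cylinder and across cylinders. The sum of all the expressions in braces is therefore dominated by $\sum_v\sigma_{|v|}1_v^{\otimes2}$, and $\mathcal K\succeq0$.

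A feature map of $\mathcal K/2$ induces the distance $d$. It is continuous because $d\le r_{j(x,x')}$. Its range is compact, so its closed span embeds isometrically in $L^2[0,1]$.

**Step 4: ball probabilities.** The inequality $d\le r_{j(x,x')}$ gives $\mu(B(x,r_J))\ge2^{-J}$. We prove that $\mu(B(x,r_J))\le8\cdot2^{-J}$ for every integer $J\ge0$. Together these imply (3.3).

Points whose distance from the center is unchanged contribute at most $2^{-J}$. There are three kinds of changed pairs.

*(a) $x\in[\omega0]$ and $x'\in[\omega1i]$.* Here
$$d^2(x,x')=s_{n_0}-(f(x)+\eta f_i(x))g(x').\tag{A.10}$$
Since $\eta g\le\sigma_{n+1}$ and $n_0+k(x')\le n$, we have $d^2\ge s_{n_0+k(x')+1}$. For a ball centered at $x$, this forces $k(x')\ge J-n_0-1$, and such $x'$ have mass at most $2^{-J}$.

We also have $d^2\ge s_{n_0}-\tau_1f(x)\ge s_{j(x,x^*)}$. For a ball centered at $x'$, the contribution is therefore again at most $2^{-J}$.

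*(b) $x,x'\in[\omega1]$ with different labels.* Write $j=j(x,x')\le n_0+\ell$ and $k=k(x')$. By (A.9),
$$P_\omega(x,x')=g(x)g(x')/\tau_1\le k\sigma_{n_1}/2.$$
As $j+\lceil k/2\rceil\le n_1$, it follows that $d^2\ge s_{j+\lceil k/2\rceil}$. Given the label of $x'$, the value $k$ has probability at most $2^{-k}$. The contribution is at most
$$\sum_{k\ge0}2^{-J+\lceil k/2\rceil}2^{-k}=4\cdot2^{-J}.$$

*(c) $x,x'\in[\omega']$.* Write $j=j(x,x')$. Here $P_\omega=\nu I$, where $I$ counts the indices $i$ with $n_1+2i>j$ and $f_i(x)=f_i(x')=1$. If $I\ge1$, then $j+I\le n_1+2m$, so $d^2\ge s_{j+I}$.

Group the digits after $\omega'$ into pairs. For $I\ge k$, the pairs of $x'$ lying wholly after digit $j+1$ must include $k-1$ copies of $01$ before any pair that starts with $1$. Given $j$, this has probability at most $3^{-(k-1)}$. The contribution is at most
$$\sum_{k\ge1}2^{-J+k}3^{-(k-1)}=6\cdot2^{-J}.$$

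No center is involved in both (b) and (c), so the total is at most $8\cdot2^{-J}$.

**Step 5: the switch.** Let $r_n\le h<r_{n-1}$. Take
$$y_b=\omega'\,0b_1\cdots0b_m\,0^\infty,\qquad E_i=[\omega1i].$$
By (A.10), $d^2(y_b,x)=s_{n_0+k(x)}-b_i\eta g(x)\ge s_{n+1}$ on $E_i$. Hence $\kappa_b=\kappa_0+b_i\zeta$ there, with $0\le\zeta\le C$. The part of $E_i$ where $k=n-n_0$ has mass $2^{-n-1}/m$, and on it $\zeta=\kappa(r_{n+1})-\kappa(r_n)\ge c$. This proves (S2).

On $[\omega1]$, case (a) gives $\kappa_b\le C1_{k\ge n-n_0-1}$. Outside $[\omega1]\cup[\omega']$, we have $d(y_b,x)=r_{j(x,x^*)}$. On $[\omega']$, we have $\kappa_b\le DK_2(0)\le C(n_1-n)$. By (A.8), it follows that
$$\kappa_b(x)\le C(j(x,x^*)-n+1)_+\qquad(x\notin[\omega1]).$$
These bounds give the integral condition in (S1). The set $\{j(x,x^*)=n+1\}$ gives the other condition.

**Step 6: the available sizes.** Let $j^*$ be the last index with $\sigma_{j^*}\ge\nu$. For large $n$ we have $j^*\ge n_1$. With $\delta=r_{j^*+1}\le h$, (A.7) gives $\delta^2/D(\delta)\lesssim\nu\asymp h^2/D^2$. Hence
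$$\Lambda(h)\le\psi(\delta)+CD(\delta)\lesssim j^*.$$

Suppose that $\Lambda(h)\ge C_*\psi(h)$ with $C_*$ large. Then $j^*\ge2n_1$, so $\sigma_{n_1+2m}\ge\nu$ whenever $m\le j^*/4$. Also $\Lambda(h)\le2D^2$, so $m\le\Lambda(h)$ implies $\ell=\mathcal O(\log D)=o(n_1-n)$. For small $c_*$, every power of two in $[2,c_*\Lambda(h)]$ is therefore admissible. ∎

### A.4. Proof of Lemma 3.4

Keep $n_1$ as above. Now call $(n,m)$, with $m=2^\ell\ge2$, admissible if $r_{n_1+m}\ge r_n-r_{n+1}$. Equivalently,
$$(n_1+m)\log2\le\psi(r_n-r_{n+1}).$$
By (2.1) and (A.7), the right side is of order $\Lambda_\infty(h)$ and is bounded by a power of $n$. Thus the sizes required in property 3 are admissible, and there are $\mathcal O(\log n)$ admissible sizes for each $n$. For all large $n$, assign to them disjoint cylinders $[\omega]\subset[1]$ with $|\omega|=n$.

Put $\omega'=\omega0^{n_1-n}$ and start from $d=r_{j(x,x')}$. If $x\in[\omega']$ has digit $1$ at position $n_1+i$ and $x'\in[\omega1i]$, reduce the distance between them from $r_n$ to $r_{n+1}$.

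To check the triangle inequality, consider a triangle containing a changed pair. If its third point lies outside $[\omega]$, the two longest sides are equal. Otherwise two of its points lie in the same half of $[\omega]$, at distance at most $r_{n+1}$. Their distances to the remaining point belong to $\{r_n,r_{n+1}\}$. These distances can differ only if the two points differ within their first $n_1+m$ digits, and then the points are at least $r_n-r_{n+1}$ apart. Hence $d$ is a metric.

Since $r_{j(x,x')+1}\le d\le r_{j(x,x')}$, the space is compact and (3.3) holds. By the Banach–Mazur theorem, it embeds isometrically in $C[0,1]$. Property 2 is immediate.

Take $y_b=\omega'b0^\infty$ and $E_i=[\omega1i]$. Then (S2) holds with $\zeta=\kappa(r_{n+1})-\kappa(r_n)$. The set $[\omega1]$ has mass $2^{-n-1}$, and $\kappa_b\le C$ on it. Outside that set, the bounds in Step 5 of Section A.3 apply unchanged. This gives (S1). ∎

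### A.5. Proof of Lemma 3.5

**Step 1: reduction.** Fix $t=\lfloor T/2\rfloor$. For $m\le N$ and $c'\in(0,1]$, put
$$\lambda=c'(h+\sqrt{m/N}),\qquad y=q_\alpha(t,x)+\lambda.$$
The value $y$ does not depend on $x$. Let $\bar H_a=\mathbb EH((y-Y_a)/h)$ and $\xi_a=\bar H_a-H((y-Y_a)/h)$. The $\xi_a$ are independent, centered, bounded by $1$ and independent of the covariates. Their variances are at least $c$, uniformly in $c'$.

By symmetry of $K_3$, we have $\bar H_a=\Phi(y-|a/T-1/2|)+\mathcal O(h^2)$. Since $h^2+1/T=o(h)$, for large $T$,
$$\bar H_a-\alpha\le C\lambda-c|a-t|/T\qquad(a\in W_t).$$

It suffices to find a point $x$ such that
$$\sum_aw_a\le CN,\qquad\sum_aw_a\frac{|a-t|}T\ge cNh,\qquad\sum_aw_a\xi_a\ge c\sqrt{mN},\tag{A.11}$$
with constants independent of $c'$. Indeed, the denominator is then positive, and for small $c'$,
$$(\hat F_t(y|x)-\alpha)\sum_aw_a\le CN\lambda-cNh-c\sqrt{mN}<0.$$
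This gives $\hat q_\alpha(t,x)\ge y$.

We will use one elementary fact. If $V$ is centered and $\mathbb EV^4\le C(\mathbb EV^2)^2$, then Hölder's inequality and the Paley–Zygmund inequality give
$$\mathbb EV_+=\tfrac12\mathbb E|V|\ge c\sqrt{\mathbb EV^2},\qquad\mathbb P\big(V\ge c\sqrt{\mathbb EV^2}\big)\ge c_1>0.\tag{A.12}$$

**Step 2: the first bound.** Choose one point in each of the $2^{n-1}$ cylinders of length $n$ inside $[0]$. By property 2, the weights at that point involve only observations in its own cylinder.

Call a point *good* if $\sum_aw_a\le CN$ and at least $cN$ indices satisfy both $w_a\ge c$ and $|a-t|\ge cTh$. By (A.8) and Chebyshev's inequality, each point is good with probability $1-\mathcal O(1/N)$. Hence at least half the points are good with probability tending to one. Good points satisfy the first two conditions in (A.11).

Condition on the covariates and let $m=\lfloor c_2(n\wedge N)\rfloor$, with $c_2$ small. At a good point, split the indices of positive weight into $m$ groups, each containing at least $cN/m$ weights that exceed $c$. By (A.12), all the group sums of $w_a\xi_a$ exceed $c\sqrt{N/m}$ with probability at least $c_1^m\ge2^{-n/2}$.

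These events are conditionally independent across the good points, of which there are at least $2^{n-2}$. With probability tending to one, one of them occurs. Then (A.11) holds with $m\asymp\psi(h)\wedge N$.

**Step 3: the second bound.** By (S1) and Chebyshev's inequality, the first two conditions in (A.11) hold at all points $y_b$ simultaneously, with probability tending to one. Define
$$V_i=\sum_aK_{1,a}\xi_a\zeta(X_a)1_{E_i}(X_a),\qquad\hat b_i=1_{V_i>0}.$$
By (S2), $\mathbb EV_i^2\ge cN/m\ge c$. The summands are independent, centered and bounded, so
$$\mathbb EV_i^4\le3(\mathbb EV_i^2)^2+C\,\mathbb EV_i^2\le C(\mathbb EV_i^2)^2.$$
Thus (A.12) gives $\mathbb E\sum_i(V_i)_+\ge c\sqrt{mN}$.

Each observation enters at most one $V_i$, and deleting it changes $\sum_i(V_i)_+$ by at most $K_{1,a}\max_b\kappa_b(X_a)$. The Efron–Stein inequality [13] and (S1) therefore give $\operatorname{Var}\sum_i(V_i)_+\le CN$.

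With $E=\bigcup_iE_i$, we have
$$\sum_aw_a(t,y_{\hat b})\xi_a=\sum_i(V_i)_++\sum_{X_a\in E}K_{1,a}\kappa_0(X_a)\xi_a+\sum_{X_a\notin E}K_{1,a}\kappa_{\hat b}(X_a)\xi_a.$$
By (S1), the second sum has second moment $\mathcal O(N)$. So does the third: given the covariates, $\hat b$ depends only on those $\xi_a$ with $X_a\in E$.

The right side is therefore at least $c\sqrt{mN}-\mathcal O_{\mathbb P}(\sqrt N)$. Since $m\to\infty$, (A.11) holds at $y_{\hat b}$ with probability tending to one. ∎
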